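# How Simple Is the Early-Exit Generalization Bound? A Proof by Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Wu, and Yiu state a PAC-Bayesian bound for early-exit networks with complexity term $\mathrm{KL}(Q\|P)+\mathbb E_Q[H(D)]+\ln(2\sqrt n/\delta)$, where $H(D)$ is the entropy of the exit depth. Their bound follows from the McAllester–Maurer inequality, but citing that inequality leaves all the work to its proof. This paper gives a direct argument. **(1) Self-Contained Proof:** Four short steps suffice, using calculus and the inequalities of Jensen and Markov. They involve no binomial sums, Stirling's formula, Pinsker's inequality, regret bound, or union bound. **(2) Full Strength:** The stated constants are obtained for every $n\ge1$ and for all posteriors at once. **(3) Fewer Hypotheses:** The entropy term and the label-independence assumption can both be dropped.

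## I. Introduction

An early-exit network has classifiers at $K$ depths and a policy that chooses one of them for each input. The main theorem of Guo, Wu, and Yiu [1, Theorem 1] concerns a prior $P$ and a learned posterior $Q$ over such policies. It asserts that, with probability at least $1-\delta$ over a sample of size $n$,

$$
\mathbb E_{\pi\sim Q}[L_{\mathcal P}(f_\pi)]\le \mathbb E_{\pi\sim Q}[\hat L_S(f_\pi)]
+\sqrt{\frac{\mathrm{KL}(Q\|P)+\mathbb E_Q[H(D)]+\ln(2\sqrt n/\delta)}{2n}}. \tag{1}
$$

**The Theoretical Gap.** The proof sketch in [1] applies a PAC-Bayesian theorem at each depth and recombines the results. A quicker route is to note that $H(D)\ge0$ and invoke Maurer's theorem [2]. Both routes rest on a cited result that contains the difficulty, which is to obtain the denominator $2n$ and the factor $2\sqrt n$ together. The short proofs known to us lose at least one of these constants. Those that keep both first establish a stronger inequality by a longer argument.

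**Key Insight.** The usual exponential-moment argument has a free parameter $t$, which must be chosen before seeing the data. In the right units, the best $t$ is the generalization gap itself, so it lies in $[0,1]$. We therefore average over $t\in[0,1]$. Shrinking this interval toward the gap by a factor of $\sqrt n$ keeps it inside $[0,1]$ and shows that the averaging costs less than $2\sqrt n$.

**Contributions.** There are two:

*(1) A Direct Proof.* We prove (1) from first principles, including the one concentration estimate it needs (§III-A).

*(2) The Role of Each Hypothesis.* We show that label independence is unnecessary (§III-B), while a normalized loss and a sample-independent prior cannot be omitted (§III-C).

The inequality without $H(D)$ is known, and so is the technique of averaging over a parameter. Our contribution is the short derivation with these constants. Section IV credits its ingredients.

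## II. Preliminaries

### A. Notation and Setup

The sample $S=(z_1,\dots,z_n)$ consists of independent examples $z_i=(x_i,y_i)$ with law $\mathcal P$. A policy $\pi\in\Pi$ assigns an exit depth $D\in\{1,\dots,K\}$ to each input $x$, and $f_\pi(x)$ is the prediction made at that exit. For $z=(x,y)$, write $\ell_\pi(z)=\ell(f_\pi(x),y)$ and

$$
L_{\mathcal P}(f_\pi)=\mathbb E_{z}[\ell_\pi(z)],\qquad
\hat L_S(f_\pi)=\frac1n\sum_{i=1}^n\ell_\pi(z_i),\qquad
\Delta_\pi=L_{\mathcal P}(f_\pi)-\hat L_S(f_\pi).
$$

For a stochastic policy, one may average $\ell_\pi$ over the exit, or append an independent routing seed to each $z_i$. The proof covers both conventions. We set $\mathrm{KL}(Q\|P)=\mathbb E_Q[\ln(dQ/dP)]$ if $Q\ll P$, and $+\infty$ otherwise.

**Assumption 1 (Standard PAC-Bayesian Setting).** The map $(\pi,z)\mapsto\ell_\pi(z)$ is jointly measurable with values in $[0,1]$. This map and the prior $P$ are fixed before $S$ is drawn.

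These conventions are implicit in [1], through its use of McAllester's and Hoeffding's inequalities. As usual, any weights trained on $S$ count as part of the index $\pi$.

### B. Exit-Depth Entropy

**Definition 1 (Exit-Depth Entropy [1]).** If $\pi$ exits at depth $k$ with probability $p_k$ on a random example, then $H(D)=\sum_{k=1}^Kp_k\ln(1/p_k)$, where terms with $p_k=0$ vanish.

The only property we use is $H(D)\ge0$.

### C. Classical Proofs and Their Limitations

**Short Proofs with Weaker Constants:** Integrating Hoeffding's tail bound gives the denominator $2n-1$ and the factor $2n$ [3], [4]. A sub-Gaussian square-moment estimate gives the factor $\sqrt n$, but the denominator $2(n-1)$ [5]. When the KL term is large, neither bound implies (1).

**Longer Proofs with the Required Constants:** Maurer [2] bounds an exponential moment of the binary relative entropy $\mathrm{kl}$. He reduces to Bernoulli variables, applies Stirling's formula to a binomial sum, and compares the result with a Beta integral. This gives $2\sqrt n$ for $n\ge8$, and smaller $n$ are checked separately [6]. Jang et al. [7] instead use the regret bound of a betting algorithm. In both cases, Pinsker's inequality then yields (1).

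**Table I. Comparison of proofs**

| Route | Tools beyond Jensen and Markov | Gives (1)? |
|---|---|---|
| Tail integration [3], [4] | Hoeffding's inequality | No |
| Square moment [5] | Hoeffding's lemma, Gaussian integral | No |
| Binomial moment [2], [6] | Bernoulli reduction, Stirling, Beta integral, small-$n$ check, convexity of $\mathrm{kl}$, Pinsker | Yes |
| Coin betting [7] | Regret bound, reduction to $\mathrm{kl}$, Gamma-ratio estimate, Pinsker | Yes |
| **This paper** | **Hoeffding's lemma (proved in Step 1)** | **Yes** |

## III. Main Theoretical Results

### A. PAC-Bayesian Bound for Adaptive Depth

**Theorem 1 (Main Generalization Bound).** *Let Assumption 1 hold, and let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every probability measure $Q$ on $\Pi$ satisfies*

$$
\mathbb E_{\pi\sim Q}[L_{\mathcal P}(f_\pi)]\le \mathbb E_{\pi\sim Q}[\hat L_S(f_\pi)]
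+\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt n/\delta)}{2n}}. \tag{2}
$$

*In particular, (1) holds on the same event for every posterior learned from $S$.*

For $\delta\ge1$, the probability claim in [1] is vacuous.

**Proof.**

*Step 1 (Exponential Moment):* Fix $\pi$, let $X=\ell_\pi(z)$, and put $\psi(s)=\ln\mathbb E\,e^{s(\mathbb EX-X)}$. Since $X$ is bounded, we may differentiate under the expectation. We find that $\psi(0)=\psi'(0)=0$, and that $\psi''(s)$ is the variance of $X$ under its law reweighted in proportion to $e^{-sX}$. This variance is at most $1/4$ because $|X-\tfrac12|\le\tfrac12$. Hence $\psi(s)\le s^2/8$. By independence, for every real $t$,

$$
\mathbb E_S\,e^{4nt\Delta_\pi}=e^{n\psi(4t)}\le e^{2nt^2}. \tag{3}
$$

*Step 2 (Uniform Mixing):* Define

$$
Z=\int_0^1\mathbb E_{\pi\sim P}\big[e^{4nt\Delta_\pi-2nt^2}\big]\,dt .
$$

The integrand is nonnegative, so we may exchange the integrals, and (3) gives $\mathbb E_SZ\le1$. By Markov's inequality, $Z\le1/\delta$ with probability at least $1-\delta$. This event does not involve $Q$. Fix a sample in it.

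*Step 3 (Change of Measure):* Take any $Q$, and write $a=\mathbb E_Q[\Delta_\pi]$ and $\kappa=\mathrm{KL}(Q\|P)$. If $a<0$ or $\kappa=\infty$, then (2) is immediate. Otherwise $a\in[0,1]$ and the density $q=dQ/dP$ exists. Discarding the set $\{q=0\}$ and applying Jensen's inequality gives

$$
\mathbb E_P\,e^{4nt\Delta_\pi}\ \ge\ \mathbb E_Q\,e^{4nt\Delta_\pi-\ln q(\pi)}\ \ge\ e^{4nta-\kappa}.
$$

Since $4nta-2nt^2=2na^2-2n(t-a)^2$, it follows that

$$
\frac1\delta\ \ge\ Z\ \ge\ e^{2na^2-\kappa}\int_0^1e^{-2n(t-a)^2}\,dt. \tag{4}
$$

*Step 4 (Shrinking the Interval):* For $u\in[0,1]$, the point $t=a+(u-a)/\sqrt n$ lies between $a$ and $u$, and hence in $[0,1]$. Restrict the integral to these points and apply Jensen's inequality, using $\int_0^1(u-a)^2\,du=\tfrac13-a(1-a)\le\tfrac13$:

$$
\int_0^1e^{-2n(t-a)^2}\,dt\ \ge\ \frac1{\sqrt n}\int_0^1e^{-2(u-a)^2}\,du\ \ge\ \frac{e^{-2/3}}{\sqrt n}\ >\ \frac1{2\sqrt n}. \tag{5}
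$$

The last inequality is $e^2<8$. Together, (4) and (5) give $2na^2\le\kappa+\ln(2\sqrt n/\delta)$, which is (2). Adding $\mathbb E_Q[H(D)]\ge0$ to the numerator gives (1). ∎

**Corollary 2 (Deterministic Policy Bound).** *In the setting of Theorem 1, suppose that $\Pi$ is countable. With probability at least $1-\delta$, every $\pi$ with $P(\pi)>0$ satisfies*

$$
L_{\mathcal P}(f_\pi)\le\hat L_S(f_\pi)+\sqrt{\frac{\ln(1/P(\pi))+\ln(2\sqrt n/\delta)}{2n}}.
$$

**Proof.** Take $Q$ in (2) to be the point mass at $\pi$. ∎

For a single policy fixed in advance, taking $P(\pi)=1$ yields [1, Corollary 2].

### B. Extension to Learned Routing

The main theorem of [1] assumes that the exit does not depend on the label. Its extension [1, Theorem 7] lets the label change each exit probability by at most $\epsilon$, at an additive cost of $\epsilon K$. This cost can be removed.

**Corollary 3 (Arbitrary Label Dependence).** *Under Assumption 1, suppose that each policy chooses its exit using both $x$ and $y$, with the same rule in the population and empirical losses. Then Theorem 1 holds unchanged.*

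**Proof.** For each fixed $\pi$, the losses $\ell_\pi(z_i)$ are still i.i.d. with values in $[0,1]$. The proof above uses nothing else about the routing. ∎

### C. Necessity of the Standing Conventions

**Remark 1 (Loss Range).** Take $n=1$, $\delta<1/2$, and a single policy whose loss is $0$ or $M$ with equal probability. The gap equals $M/2$ with probability $1/2$, while the square root in (1) does not depend on $M$. Thus (1) fails for large $M$, and the loss must be normalized.

**Remark 2 (Sample-Independent Prior).** Let $x$ be uniform on $[0,1]$, let $y=2$ always, and use the 0–1 loss. Take two exits, where exit $k$ always predicts class $k$. Let $\pi_S$ use exit 2 on the training inputs and exit 1 elsewhere. Then

$$
\hat L_S(f_{\pi_S})=0,\qquad L_{\mathcal P}(f_{\pi_S})=1,\qquad H(D)=0 .
$$

If $P$ and $Q$ could both be the point mass at $\pi_S$, then (1) would give $2n\le\ln(2\sqrt n/\delta)$, which is false for large $n$. The same example shows that [1, Corollary 2], which has no KL term, does not extend to arbitrary policies selected from the sample.

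## IV. Related Work

**Early-Exit Networks.** The setting and statement (1) are from [1]. In the sketch given there, the divergence over depths equals $\ln K-H(D)$ and a union bound contributes a further $\ln K$. As printed, these two logarithms have the same sign and do not cancel. Our proof uses no step of that sketch.

**Generalization Theory.** Inequality (2) is McAllester's bound [3] with Maurer's constants [2]. Step 1 is the textbook proof of Hoeffding's lemma [8], and Step 3 is the easy direction of the Donsker–Varadhan formula [9]. With $t$ fixed instead of averaged, Steps 1–3 form the standard proof of Catoni's linear bound, as presented in [10, §2.1]. Grids and other discretizations for tuning this parameter are discussed in [10] and [11].

**Mixture Methods.** Averaging an exponential moment over its parameter is the classical method of mixtures [12]. Kuzborskij and Szepesvári [13] apply it to PAC-Bayesian bounds. The closest precedent for our argument is the Squint analysis of Koolen and van Erven [14] in online learning. They integrate an exponentiated quadratic over experts and learning rates, allow a uniform prior on the rate, and bound the integral from below near its maximizer. Our $Z$ has the same form. We add the observation that mixing over the range of the gap, followed by the substitution in Step 4, gives the constants in (2) for every $n$ with no boundary cases. We are not aware of an earlier derivation of (2) in this way.

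## V. Discussion and Conclusion

**Theoretical Implications.** Bound (1) does not rely on the structure of early-exit networks. The KL term pays for choosing a policy from the data, and the entropy term only enlarges a bound that already holds. By Remark 2, entropy cannot replace the KL term.

**Limitations.** The longer arguments of [2] and [7] prove more than (2), since they control the binary relative entropy between the empirical and population losses. We do not recover those stronger inequalities. We also make no claim about the experiments in [1], or about its results beyond those treated in §III.

**Conclusion.** The main theorem of [1] follows, with its stated constants and at every sample size, from Hoeffding's lemma and one average over the unit interval.
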